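# Estimating quantum state moments by revisiting single copies: why every fixed moment costs $\sqrt d$, and why every round counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\operatorname{Tr}(\rho^t)$ for an unknown $d$-dimensional state when no operation acts on two copies, but a copy may be stored and measured again after classical communication. If each copy is measured only once, Liu showed that the optimal sample complexity is $\Theta(d^{h/(h+1)})$ with $h=\lceil\log_2t\rceil$. We show that revisiting copies removes this hierarchy. For every fixed $t\ge2$ and sufficiently small constant error, the optimal complexity becomes $\Theta(\sqrt d)$, and $O(\log d)$ rounds suffice.

We also prove that many rounds are needed. For every fixed number $R$ of rounds of simultaneous measurements, the third moment at sufficiently small constant error has sample complexity
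$$\Theta\big(d^{\frac{R+1}{2R+1}}\big).$$
For every fixed $t\ge3$, the complexity at such error is $d^{1/2+\Theta(1/R)}$ up to polylogarithmic factors, even if each round is replaced by a fully adaptive pass over the copies in a fixed order. The protocol isolates the cycles of a random directed graph while preserving their coherence. The lower bound stops matrix martingales at a threshold that rises with each round.

## 1 Introduction

Joint measurements on several copies of a quantum state can reduce the cost of learning exponentially. The moments $p_t(\rho)=\operatorname{Tr}(\rho^t)$ are a standard example. A cyclic-shift test estimates them with a dimension-independent number of copies [EAO+02]. With single-copy measurements, purity alone requires $\Theta(\sqrt d)$ copies [CCHL22, ACQ22, ALL22].

Liu [Liu26] recently determined the single-copy cost of every fixed moment at small constant error. Nonadaptive protocols need $\Theta(d^{1-1/t})$ copies. Adaptive protocols need $\Theta(d^{h/(h+1)})$, where $h=\lceil\log_2t\rceil$. Both exponents tend to one as $t$ grows.

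The single-copy model makes two separate assumptions: copies never interact, and each copy is discarded after one measurement. Consider instead a network of devices that each hold one copy and exchange only classical messages. No entanglement between copies can arise. A device can nevertheless measure its copy partially, wait for the other outcomes, and measure again. This is the model of local operations and classical communication (LOCC) across copies.

The lower bound known for this model is the $\Omega(\sqrt d)$ bound for purity [AB26]. To our knowledge, the best upper bounds are Liu's. We therefore ask:

> *How far can the cost of estimating $\operatorname{Tr}(\rho^t)$ be reduced by revisiting copies, and how many visits does this take?*

### 1.1 Our results

A protocol keeps $T$ copies in separate registers and has shared randomness. Every operation is an instrument on one register.

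- An **$R$-round protocol** applies an instrument to every register in each of $R$ rounds. The instruments may depend on all outcomes of earlier rounds.
- An **$R$-pass protocol** visits the registers in the order $1,\dots,T$ and does so $R$ times. Each instrument may depend on all earlier outcomes.

Every $R$-round protocol is an $R$-pass protocol. One round is the nonadaptive model of [Liu26], and one pass is its adaptive model. Errors are additive, the success probability is $2/3$, and copy budgets are worst-case.

**Theorem 1 (Every fixed moment costs $\sqrt d$).** *For every integer $t\ge2$ and $\epsilon\in(0,1)$, an $O(\log d)$-round protocol estimates $\operatorname{Tr}(\rho^t)$ to error $\epsilon$ using $O_t(\sqrt d/\epsilon+1/\epsilon^2)$ copies. For $\epsilon<1/4$, any number of rounds or passes requires $\Omega(\sqrt d)$ copies.*

The new part is the upper bound; the lower bound follows from [AB26]. The protocol stores copies between rounds, so it does not contradict Liu's theorem. Our main lower bound measures the value of each round.

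**Theorem 2 (Rounds versus copies).** *For every integer $t\ge3$ there are $\epsilon_t>0$ and $d_t$ such that the following holds for $0<\epsilon\le\epsilon_t$, $d\ge d_t$ and all $R\ge1$. The optimal number $T$ of copies for estimating $\operatorname{Tr}(\rho^t)$ to error $\epsilon$ in $R$ rounds satisfies*
$$c\,R^{-3/2}\,d^{\frac{R+1}{2R+1}}\;\le\;T\;\le\;C_{t,\epsilon}\,d^{\frac{R+t-2}{2R+t-2}},$$
*where $c>0$ is absolute. In particular, for $t=3$ and every fixed $R$, $T=\Theta(d^{(R+1)/(2R+1)})$.*

The case $R=1$ is contained in [Liu26, Theorem 4]. For the third moment the exponents are $2/3,\,3/5,\,4/7,\dots$, so every extra round gives a polynomial saving. Two rounds already beat every adaptive protocol that measures each copy once.

Adaptivity within a round does not remove the need for many visits.

**Theorem 3 (Passes versus copies).** *For $t,\epsilon,d$ as in Theorem 2 and all $R\ge1$, every $R$-pass protocol requires at least*
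$$\frac{c}{R^{3/2}\log d}\;d^{\frac{2R+1}{4R+1}}$$
*copies.*

Thus, for fixed $t\ge3$ and fixed $\epsilon\le\epsilon_t$, a budget of $\sqrt d\,\mathrm{polylog}(d)$ copies takes $\Theta(\log d/\log\log d)$ rounds or passes.

**Corollary 4 (Overlaps and spectra).** *At any fixed error $\epsilon>0$, each of the following can be estimated with $O(\sqrt d)$ copies and $O(\log d)$ rounds:*

1. *$\operatorname{Tr}(\rho_1\cdots\rho_t)$, for fixed $t$;*
2. *the sorted spectrum of an arbitrary state, in $\ell_\infty$;*
3. *the sorted spectrum of a state of fixed rank, in $\ell_1$.*

*For every $\gamma>0$ there is a fixed $\epsilon>0$ at which the second task requires $\Omega(d^{1-\gamma})$ copies in one pass.*

## 2 Overview of techniques

### 2.1 Upper bound: pruning a hidden graph

After a random embedding, label the basis vectors by ordered pairs of $n\approx\sqrt d$ vertices. The first round reveals one endpoint of each copy's label. The copy now sits at a known vertex and points, in superposition, to an unknown one.

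Take $t$ copies at vertices $x_1,\dots,x_t$. On the copy at $x_a$, consider the coherence between the labels $(x_{a-1},x_a)$ and $(x_a,x_{a+1})$. The product of these coherences has mean proportional to $\operatorname{Tr}(\rho^t)$. Summed over all tuples, the signal has constant size. The difficulty is that different tuples call for incompatible measurements.

We therefore repeatedly ask each copy whether it points to an occupied vertex, and discard it if it does not. This preserves the expected contribution of every tuple, because the members of a tuple keep each other's vertices occupied. If a fraction $1/L$ of the vertices is occupied initially, each round shrinks the population by about $L$. Eventually $O(1)$ copies carry the whole signal, and we measure them directly.

### 2.2 Lower bound: a rising threshold

We use Liu's moment-matched spectral path and his idea of expanding the derivative of the transcript law in cycle sums. His bounds on those sums need each copy to be untouched before it is measured, so we need a different estimate.

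We first bound every cycle sum by a statistic that counts paths of four overlapping copies. Put $\delta=T/d$. The total overlap between pairs of copies has mean at most $T\delta$. We show that an $R$-round protocol can arrange only about a $\delta^{1/R}$ fraction of it into such paths.

The normalized effect of a copy can reach eigenvalue one by the end of the protocol. We compare it in round $k$ with the threshold $\delta L^k$, where $L=\delta^{-1/R}$. One of the two middle copies of a path crosses the threshold first. It does so on a subspace of dimension at most $1/(\delta L^k)$, while its potential neighbours have density about $\delta L^{k-1}$. The product of these two quantities is the required factor $1/L$. Cuculescu's projections [Cuc71] make this argument valid for noncommuting effects.

## 3 Related works

The closest work is [Liu26]. It builds on the third-moment protocol of Zhou, Zeng and Liu [ZZL20] and on the collision estimator of Li et al., whose bound is stated in [Liu26, Theorem 4]. We also borrow from [Liu26] the random coloring of indices and the deterministic bound on long chains.

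Li, Liu, Tian, Qin and Lui [LLT+26] proved that $\sqrt d/\epsilon+1/\epsilon^2$ is the optimal one-pass rate for purity. Theorem 1 attains this rate for every fixed moment. Their proof also obtains a score identity by integration by parts. Joint measurements on a few copies, a different resource from ours, are studied in [YLD25, Zen26].

Harrow [Har23] and Akresh and Beckey [AB26] bound LOCC across copies by relaxing it to measurements with positive partial transpose. That relaxation does not distinguish between numbers of rounds. Interaction is known to matter for other LOCC tasks, including state transformations and the discrimination of entangled states [CLM+14, CH17, Lim26]. Here the parties hold identical, uncorrelated states.

## 4 Open problems

The exact $R$-round exponent for $t\ge4$ remains open, as does the exact exponent for two or more passes. Liu's filtering beats our upper bound for large $t$ and few passes, so an optimal protocol may combine the two methods. We also do not know whether $O(\sqrt d)$ copies require $\Omega(\log d)$ rounds. Finally, our constants grow quickly with $t$, and we have not optimized them.

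## 5 Preliminaries

We write $\|\cdot\|$ for the operator norm and $(m)_t=m(m-1)\cdots(m-t+1)$. Logarithms are natural unless a base is shown.

### 5.1 Protocols and transcripts

For lower bounds we fix the random seed and pad the protocol to exactly $T$ copies. We write the proofs for finite outcome sets. For general outcomes, sums become integrals against the transcript law on input $I/d$.

Reveal the outcomes of a round one at a time. Both kinds of protocol then become sequences of steps, each acting on one register. A partial record $H$ has probability
$$\prod_{i=1}^T\operatorname{Tr}[E_i(H)\rho],$$
where $E_i(H)\succeq0$ is the accumulated effect of register $i$, pulled back to its input. A step on register $i$ changes only $E_i$, and its possible new values sum to its old value. We omit records for which some effect is zero.

We may record the index of every Kraus operator and end each register's last visit with a basis measurement. This only adds information, so we assume that all final effects have rank one.

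### 5.2 Matrix inequalities

Writing a sum as a block row times a block column gives
$$\Big(\sum_iX_iY_i\Big)\Big(\sum_iX_iY_i\Big)^\dagger\preceq\Big\|\sum_iY_i^\dagger Y_i\Big\|\,\sum_iX_iX_i^\dagger.\tag{5.1}$$

The next lemma adapts Tropp's use of Lieb's theorem [Tro12] to summands that are updated repeatedly.

**Lemma 5 (Concentration under repeated updates).** *Let $N_i$ be at most $T$ adapted processes of positive semidefinite $d\times d$ matrices, with $N_i\preceq I/d$ initially. In each of finitely many steps, at most one predetermined $N_i$ changes, and its conditional mean is at most its previous value. If all final values satisfy $N_i\preceq\tau I$, then, with $\delta=T/d$,*
$$\mathbb E\,(1+\tau/\delta)^{\|\sum_iN_i\|/\tau}\le ed.$$

*Proof.* Lieb's theorem [Lie73, Theorem 6] states that $A\mapsto\operatorname{Tr}\exp(H+\log A)$ is concave on positive definite matrices for every Hermitian $H$. This map is also monotone. Hence $\operatorname{Tr}\exp\sum_i\log(I+N_i/\delta)$ is a supermartingale. Its initial value is at most $d(1+1/T)^T\le ed$. At the end, concavity of the logarithm gives $\log(I+N_i/\delta)\succeq\tau^{-1}\log(1+\tau/\delta)N_i$. ∎

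For positive semidefinite $Z_1,\dots,Z_T$ and $J\subseteq[T]$, define
$$\mathcal A_\ell(J)=\sum_{\substack{i_1,\dots,i_\ell\in J\\ \text{distinct}}}Z_{i_1}\cdots Z_{i_\ell},\qquad \mathcal C_\ell=\operatorname{Tr}\mathcal A_\ell([T]),\qquad K=\Big\|\sum_{i=1}^TZ_i\Big\|,$$
with $\mathcal A_0=I$. Each $\mathcal A_\ell(J)$ is Hermitian.

**Lemma 6 (Long chains, after [Liu26]).** $\|\mathcal A_\ell(J)\|\le(4K)^\ell$.

*Proof.* Let $\xi_i$ be independent Bernoulli variables of mean $z$. The polynomial $\mathbb E(\sum_{i\in J}\xi_iZ_i)^\ell$ has degree at most $\ell$ and norm at most $K^\ell$ on $[0,1]$. Its coefficient of $z^\ell$ is $\mathcal A_\ell(J)$. By Chebyshev's extremal theorem, a real polynomial of degree at most $\ell$ bounded by one on $[0,1]$ has this coefficient at most $4^\ell$ in modulus. Apply this to each quadratic form. ∎

## 6 Upper bounds

**Theorem 7.** *Let $t,R\ge2$ and $\epsilon\in(0,1)$. An $R$-round protocol estimates $\operatorname{Tr}(\rho_1\cdots\rho_t)$ to error $\epsilon$ in modulus, for arbitrary $d$-dimensional states, using*
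$$O_t\Big(\epsilon^{-2}\max\{1,d\epsilon^2\}^{\frac{R+t-2}{2R+t-2}}\Big)$$
*copies in total. The implicit constant does not depend on $R$.*

### 6.1 The protocol

For a sufficiently large constant $C_t\ge1$, set
$$L=\max\{1,d\epsilon^2\}^{\frac1{2R+t-2}},\quad c=\frac1{100L},\quad n=\lceil2tL^{R-1}\rceil,\quad b=\Big\lceil\frac{C_tL^t}{\epsilon^2}\Big\rceil,\quad\mu=\frac cn.$$
Take $b$ disjoint blocks of $n$ vertices. A *label* is an ordered pair of distinct vertices in the same block. There are $D=bn(n-1)\ge d$ labels, and they index a basis of $\mathbb C^D$. Let $\Pi_x$ project onto the labels containing $x$, so that $\sum_x\Pi_x=2I$.

Draw independent standard complex Gaussian vectors $g_e\in\mathbb C^d$, one for each label, and put $G=\sum_e|e\rangle g_e^\dagger$. Abort if $\|G\|^2>18D$. Draw a Poisson number with mean $36D\mu$, and abort if it exceeds $360D\mu$. Otherwise request that many copies, each from a uniformly random, recorded source $\rho_a$.

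**Round 1: placement.** Apply the instrument with Kraus operators $\Pi_xG/\sqrt{36D}$, completed by a failure outcome. This is valid because $G^\dagger G\preceq18D\,I$. A copy with outcome $x$ is *live at $x$*. Failed copies are discarded.

**Rounds $2,\dots,R-1$: pruning.** Let $V$ be the set of vertices holding a live copy at the start of the round. On each live copy at $x$, measure the projector onto the labels $(x,y)$ and $(y,x)$ with $y\in V$. Discard the copy if the outcome is negative.

**Round $R$: readout.** Treat each block separately, and let $m$ be its number of live copies. Choose a uniformly random ordered $t$-tuple of distinct live copies. Call a tuple *admissible* if its vertices $x_1,\dots,x_t$ are distinct and its $a$th copy comes from $\rho_a$. If $m<t$ or the tuple is not admissible, put $F=0$.

Otherwise, with indices modulo $t$, put
$$e_a=(x_a,x_{a+1}),\qquad O_a=|e_a\rangle\langle e_{a-1}|.$$
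On the $a$th copy measure $O_a+O_a^\dagger$ or $-i(O_a-O_a^\dagger)$, chosen by an independent fair coin. Let $\xi_a$ be the outcome in the first case and $i$ times the outcome in the second. On a state $\sigma$ we have $\mathbb E\xi_a=\operatorname{Tr}(O_a\sigma)$. Put $F=(m)_t\,\xi_1\cdots\xi_t$.

The output is the average of $F/\kappa$ over the blocks, where
$$\kappa=(\mu/t)^t(n)_t\ge(c/2t)^t.$$

We analyze an *ideal experiment* with no aborts. Put $\Gamma_a=G\rho_aG^\dagger$. Given $G$, vertex $x$ receives from source $a$ an independent Poisson number of copies with mean $(\mu/t)\operatorname{Tr}(\Pi_x\Gamma_a)$. Each is in the state proportional to $\Pi_x\Gamma_a\Pi_x$.

This experiment is defined for every $G$. By Poisson thinning, it can be coupled to agree with the real one whenever the latter does not abort. Its blocks are independent and identically distributed, because they use disjoint sets of Gaussian vectors.

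### 6.2 Pruning preserves the signal

**Lemma 8.** *In the ideal experiment, $\mathbb EF=\kappa\operatorname{Tr}(\rho_1\cdots\rho_t)$.*

*Proof.* Given $G$ and the record, the registers are in a product state. Fix an admissible tuple present after round 1, and write $\sigma_a$ for the current state of its $a$th copy. Consider
$$\mathbf 1\{\text{all }t\text{ copies are live}\}\prod_a\operatorname{Tr}(O_a\sigma_a).\tag{6.1}$$
Just before readout, the conditional mean of $F$ is the sum of (6.1) over these tuples.

If all $t$ copies are live before a pruning round, then every $x_a$ belongs to $V$. The projector $P$ measured on the $a$th copy therefore satisfies $PO_aP=O_a$, and $\operatorname{Tr}(O_aP\sigma_aP)=\operatorname{Tr}(O_a\sigma_a)$. The $t$ outcomes are conditionally independent, so pruning preserves the conditional mean of (6.1).

We may thus evaluate the sum immediately after round 1:
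$$\mathbb E[F\mid G]=(\mu/t)^t\sum_{x_1,\dots,x_t\text{ distinct}}\ \prod_{a=1}^tg_{e_{a-1}}^\dagger\rho_a\,g_{e_a}.$$
The labels $e_1,\dots,e_t$ are distinct and $\mathbb Eg_eg_e^\dagger=I$. Each product therefore has mean $\operatorname{Tr}(\rho_1\cdots\rho_t)$. ∎

### 6.3 Few copies survive

**Lemma 9.** *In the ideal experiment, $\mathbb E|F|^2=O_t(c^t)$.*

*Proof.* The pruning projectors are diagonal in the label basis. So is the event $\xi_a\ne0$, which says that the label is $e_{a-1}$ or $e_a$. To compute $\mathbb E|F|^2$, we may therefore suppose that all labels are measured after round 1.

Put $w_e=g_e^\dagger\bar\rho g_e$, where $\bar\rho=t^{-1}\sum_a\rho_a$. Given $G$, the number of copies at $x$ with a label $e$ containing $x$ is Poisson with mean $\mu w_e$. The $w_e$ are independent. Each is a convex combination of unit exponential variables, so $\mathbb Ew_e^k\le k!$.

Form a multigraph $\mathcal G$ on the block with one edge per copy, joining its vertex to the other endpoint of its label. The multiplicities $N_{xy}$ are independent across unordered pairs. Given $G$, they are Poisson with means $2\mu(w_{(x,y)}+w_{(y,x)})$. Hence
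$$\Pr(N_{xy}\ge k)\le\mathbb E\binom{N_{xy}}k\le(4\mu)^k.\tag{6.2}$$

A copy that survives $s$ pruning rounds points to a vertex holding a copy that survived $s-1$. A copy live at readout therefore starts a walk of $R-1$ copies. Its component has at least $R-1$ edges or contains a cycle, where parallel edges count as a cycle.

Fix distinct vertices $x_1,\dots,x_t$. Call a connected multigraph with at least one edge *marked* if it contains a cycle, has at least $R-1$ edges, or meets $\{x_1,\dots,x_t\}$. Let $m'$ be the total number of edges in marked components of $\mathcal G$. We claim that
$$\mathbb E\,4^{m'}=O_t(1).\tag{6.3}$$

Put $p=16\mu$. Summing (6.2) over families of vertex-disjoint marked multigraphs gives
$$\mathbb E\,4^{m'}\le\exp\sum_{\mathcal H\text{ marked}}p^{|E(\mathcal H)|}.$$
A connected multigraph on $v$ vertices consists of a spanning tree and additional edges. By Cayley's formula, the total weight of these multigraphs is at most
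$$\binom nv v^{v-2}p^{v-1}(1-p)^{-v^2/2}\le\frac{(e\,np\,e^{np})^v}{pv^2}\le\frac{(52c)^v}{pv^2}.$$
Here we used $v\le n$ and $np=16c\le0.16$. The three kinds of marked multigraph contribute as follows.

- For those with a cycle, replace $(1-p)^{-v^2/2}$ by $(1-p)^{-v^2/2}-1\le pv^2e^{pv^2}$. Their weight is at most $\sum_{v\ge2}(52c)^v\le1$.
- At most a fraction $tv/n$ of the vertex sets meet $\{x_1,\dots,x_t\}$. These multigraphs have total weight at most $2t$.
- Trees with at least $R-1$ edges have $v\ge R$. Their weight is at most $2n(52c)^{R-1}\le4t+2$.

This proves (6.3).

Let $N$ count ordered $t$-tuples of placed copies at distinct vertices whose $a$th label is $e_{a-1}$ or $e_a$ for every $a$. Averaging over the random readout tuple gives $\mathbb E|F|^2\le\mathbb E[m^tN]$.

There are at most $(2n)^t$ choices of vertices $x_a$ and labels $f_a\in\{e_{a-1},e_a\}$. For each choice, apply the Poisson identity $\mathbb E[X\phi(X)]=\mathbb EX\cdot\mathbb E\phi(X+1)$ to the $t$ relevant counts, conditionally on $G$. This contributes the factor $\prod_a\mu w_{f_a}$ and adds $t$ edges among $x_1,\dots,x_t$ to $\mathcal G$. In the enlarged graph, at most $t+m'$ copies survive. Therefore
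$$\mathbb E|F|^2\le(2c)^t\max_{x,f}\,\mathbb E\Big[(t+m')^t\prod_aw_{f_a}\Big].$$
Hölder's inequality gives $\mathbb E\prod_aw_{f_a}^2\le(2t)!$. Cauchy–Schwarz and (6.3) complete the proof. ∎

### 6.4 Completion and consequences

*Proof of Theorem 7.* By Lemmas 8 and 9, the ideal estimator has mean squared error $O_t(1/(bc^t))$. This is at most $\epsilon^2/10$ when $C_t$ is large.

The Poisson count causes an abort with probability at most $1/10$. A real standard Gaussian $D\times d$ matrix has norm above $\sqrt D+\sqrt d+s$ with probability at most $e^{-s^2/2}$ [DS01, Theorem II.13]. Applied to the real and imaginary parts of $G$, this bounds the other abort probability by $2e^{-D/2}<1/100$.

The total failure probability is below $1/3$. The copy budget is $360D\mu\le360\,bnc=O_t(L^{R+t-2}/\epsilon^2)$. ∎

Theorem 7 gives the upper bound of Theorem 2 for $R\ge2$. For $R=1$, it is the nonadaptive bound in [Liu26, Theorem 4].

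*Proof of Theorem 1.* Take $R=\max\{2,\lceil\log d\rceil\}$ in Theorem 7. The exponent exceeds $1/2$ by at most $t/(4R)$, which costs a factor of at most $e^{t/4}$.

By [AB26, Theorem 1], any LOCC test on $T$ copies distinguishes a Haar-random pure state from $I/d$ with bias at most $T(T-1)/(2d)$. Their $t$th moments differ by at least $1/2$, so $T=\Omega(\sqrt d)$. ∎

*Proof of Corollary 4.* Overlaps are covered by Theorem 7.

Nonincreasing nonnegative sequences of sum at most one form a compact subset of $\ell_\infty$. On this set, $|p_t(\lambda)-p_t(\lambda')|\le2t\|\lambda-\lambda'\|_\infty$ for $t\ge2$. These moments separate points, since $\lambda_1=\lim_tp_t^{1/t}$ and one can subtract $\lambda_1^t$ and repeat.

By compactness there is $k=k(\epsilon)$ such that agreement of $p_2,\dots,p_k$ within $1/k$ forces $\ell_\infty$ distance below $\epsilon$. Estimate these moments to error $1/(2k)$ in parallel, using medians to reduce the failure probability. Output any spectrum consistent with the estimates. For rank $r$, use error $\epsilon/r$ and keep the top $r$ entries.

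Conversely, an $\ell_\infty$ estimate of error $\epsilon$ determines $p_t$ to error $4t\epsilon$. Apply [Liu26, Theorem 1] with $t$ so large that $h/(h+1)\ge1-\gamma$. ∎

## 7 Lower bounds

Throughout, $d$ is large and $1\le T\le d^{2/3}$, so $\delta=T/d\le d^{-1/3}$. Sections 7.1–7.3 apply to any number of rounds or passes.

### 7.1 Hard ensembles and the testing reduction

We use a rescaling of Liu's three-point path. With $\alpha=10^{-3}$, put
$$\lambda_j(\theta)=\frac\alpha2\big(1+\cos(\theta+2\pi j/3)\big),\qquad j=0,1,2,\quad0\le\theta\le\pi/3.$$
Then $0\le\lambda_j\le\alpha$ and $\sum_j|\lambda_j'|\le3\alpha/2$. Both $\sum_j\lambda_j=3\alpha/2$ and $\sum_j\lambda_j^2$ are constant. The endpoints are $\alpha(1,\frac14,\frac14)$ and $\alpha(\frac34,0,\frac34)$.

For $g=(g_0,g_1,g_2)\in(\mathbb C^d)^3$, define
$$W=\sum_j\lambda_jg_jg_j^\dagger,\qquad\rho=\frac{I+W}{d+\operatorname{Tr}W}.$$
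Let $\mathbb E_G$ denote standard complex Gaussian expectation. The prior at $\theta$ has density proportional to $(d+\operatorname{Tr}W)^T$ with respect to the Gaussian law. This weight cancels the normalization of $\rho$ in the likelihood. Write $\mathbb E_\theta$ for expectation over $g$ and the record, and $P_\theta$ for the law of the record.

The prior density is at most $e^{\delta\operatorname{Tr}W}$, and
$$\mathbb E_Ge^{2\delta\operatorname{Tr}W}=\prod_j(1-2\delta\lambda_j)^{-d}\le e^T.$$
Under the Gaussian law, any fixed deviation of the Gram matrix $(g_j^\dagger g_k/d)$ from the identity has probability $e^{-\Omega(d)}$. By Cauchy–Schwarz the same holds under the prior. Thus
$$p_t(\rho)\longrightarrow(1+3\alpha/2)^{-t}\sum_j\lambda_j(\theta)^t$$
in probability, uniformly in $T\le d^{2/3}$.

For $t\ge3$ the endpoint limits differ by some $\Delta_t>0$, because $1+2\cdot4^{-t}>2(3/4)^t$. Set $\epsilon_t=\Delta_t/4$. Thresholding an estimator of this accuracy distinguishes the endpoints, so
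$$\operatorname{TV}(P_0,P_{\pi/3})\ge\tfrac13-o(1).\tag{7.1}$$

### 7.2 Martingales and the probability derivative

Define
$$f_i=\operatorname{Tr}[E_i(I+W)],\qquad Z_i=E_i/f_i.$$
Then $Z_i\succeq0$ and $\operatorname{Tr}[Z_i(I+W)]=1$. Initially $Z_i=I/(d+\operatorname{Tr}W)\preceq I/d$.

Condition on $g$. A step on register $i$ produces the effect $E_i'$ with probability $f_i'/f_i$. The mean of the new $Z_i$ is therefore $\sum E_i'/f_i=Z_i$. Since only one register changes at a time, we obtain the following property.

> **(M)** Any expression that is affine in each $Z_i$ separately is a martingale from the time its coefficients are determined.

Unless a time is indicated, $Z_i$ denotes the final value, and $\mathcal A_\ell,\mathcal C_\ell,K$ are formed from the final values.

Lemma 5 with $\tau=1$ gives $\mathbb E_\theta d^{K/3}\le ed$. For $K\ge12$ and $0\le a\le4\log d$, we have $K^a\le12^ad^{(K-12)/3}$. Hence
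$$\mathbb E_\theta\big[K^a\mathbf 1_{K>12}\big]\le e\,12^ad^{-3}\qquad(0\le a\le4\log d).\tag{7.2}$$

**Lemma 10 (Derivative bound).** *With $m=\lceil\log d\rceil+1$,*
$$\operatorname{TV}(P_0,P_{\pi/3})\le2\sup_\theta\sum_{\ell=3}^m\alpha^\ell\,\mathbb E_\theta|\mathcal C_\ell|+\frac1d.$$

*Proof.* Fix a complete record $H$. Put $\Phi=\prod_if_i$ and $\mathcal A_\ell=\mathcal A_\ell([T])$. Then $P_\theta(H)$ is proportional to $\mathbb E_G\Phi$, and
$$\partial_\theta\Phi=\Phi\sum_j\lambda_j'\,g_j^\dagger\mathcal A_1g_j.$$
The matrix
$$\Phi\mathcal A_\ell=\sum_{i_1,\dots,i_\ell\text{ distinct}}E_{i_1}\cdots E_{i_\ell}\prod_{i\notin\{i_1,\dots,i_\ell\}}f_i$$
is polynomial in $g$ and $\bar g$. Also $\partial f_i/\partial\bar g_{j,s}=\lambda_j(E_ig_j)_s$. Gaussian integration by parts, $\mathbb E_G[g_{j,s}\phi]=\mathbb E_G[\partial\phi/\partial\bar g_{j,s}]$, therefore gives
$$\mathbb E_G[\Phi\,g_j^\dagger\mathcal A_\ell g_j]=\mathbb E_G[\Phi\,\mathcal C_\ell]+\lambda_j\mathbb E_G[\Phi\,g_j^\dagger\mathcal A_{\ell+1}g_j].$$
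Iterating, we find $\partial_\theta\mathbb E_G\Phi=\mathbb E_G[\Phi\,\Xi]$, where
$$\Xi=\sum_{\ell=1}^m\Big(\sum_j\lambda_j'\lambda_j^{\ell-1}\Big)\mathcal C_\ell+\sum_j\lambda_j'\lambda_j^m\,g_j^\dagger\mathcal A_{m+1}g_j.$$
The normalizer of $P_\theta$ is $\sum_H\mathbb E_G\Phi$. The quotient rule thus gives $\sum_H|\partial_\theta P_\theta(H)|\le2\mathbb E_\theta|\Xi|$, and so
$$\operatorname{TV}(P_0,P_{\pi/3})\le\int_0^{\pi/3}\mathbb E_\theta|\Xi|\,d\theta.$$

The coefficients for $\ell=1,2$ vanish by moment matching. The others have modulus at most $\frac32\alpha^\ell$.

For the remainder, note that $\lambda_j\|Z_ig_j\|^2\le\lambda_jg_j^\dagger Z_ig_j\le1$. Separating the first and last indices of the chain and using Lemma 6 gives
$$\lambda_j|g_j^\dagger\mathcal A_{m+1}g_j|\le T^2(4K)^{m-1}.$$
By (7.2), the remainder has mean modulus at most $3\alpha T^2(48\alpha)^{m-1}$. Since $48\alpha<e^{-3}$, its integral is at most $1/d$. ∎

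### 7.3 From cycles to paths

Let $J_1,J_2\subseteq[T]$ be disjoint deterministic sets. Let $J_0,J_3$ be disjoint from $J_1\cup J_2$; they may equal each other. Put $B_a=\sum_{i\in J_a}Z_i$ and define the *path statistic*
$$\mathcal P=\big\|B_0^{1/2}B_1B_2B_3^{1/2}\big\|_{\rm HS}^2.$$

**Lemma 11.** *Suppose that $\mathbb E_\theta[\mathcal P\mathbf 1_{K\le12}]\le\eta^2$ for every such choice of sets, where $T\delta^2\le\eta^2\le1$. Then*
$$\mathbb E_\theta|\mathcal C_\ell|\le\ell\,384^\ell\eta\qquad(3\le\ell\le2\log d).$$

*Proof.* Write $\mathcal C_\ell=\sum_{|S|=\ell}c_S$, where the real number $c_S$ sums the traces over all orderings of $S$. We split $\mathcal C_\ell^2$ according to whether two index sets intersect.

If $S$ and $S'$ are disjoint, then $c_Sc_{S'}$ is a martingale by (M). Evaluating at time zero, these pairs contribute at most $(d\delta^\ell)^2\le(T\delta^2)^2\le\eta^2$ to the mean.

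For intersecting pairs, put $C_U=\sum_{S\supseteq U}c_S$. Inclusion–exclusion gives
$$\sum_{S\cap S'\ne\varnothing}c_Sc_{S'}=\sum_{U\ne\varnothing}(-1)^{|U|+1}C_U^2\le\sum_v\sum_{U\ni v}C_U^2.$$
Let $s_i$ be independent uniform signs and let $J=\{i:s_i=1\}$. Then
$$\sum_{U\ni v}C_U\prod_{i\in U\setminus v}s_i=\sum_{S\ni v}c_S\prod_{i\in S\setminus v}(1+s_i)=2^{\ell-1}\ell\operatorname{Tr}\big[Z_v\mathcal A_{\ell-1}(J\setminus v)\big].$$
This expression does not depend on $s_v$. Parseval's identity therefore gives
$$\sum_v\sum_{U\ni v}C_U^2=\tfrac12\ell^24^\ell\,\mathbb E_J\sum_{v\notin J}\big(\operatorname{Tr}[Z_v\mathcal A_{\ell-1}(J)]\big)^2.\tag{7.3}$$

Fix $J$, and put $J_0=[T]\setminus J$ and $A=\mathcal A_{\ell-1}(J)$. Each $Z_v$ has rank one, and $\operatorname{Tr}(Z_vAZ_{v'}A)\ge0$ for all $v,v'$. Hence the inner sum in (7.3) is at most $\|B_0^{1/2}AB_0^{1/2}\|_{\rm HS}^2$.

Color $J$ uniformly at random with four colors, obtaining $J_1,\dots,J_4$. Then
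$$A=4^{\ell-1}\,\mathbb E_{\rm col}[B_1B_2B_3\mathcal A_{\ell-4}(J_4)]\quad(\ell\ge4),\qquad A=4^2\,\mathbb E_{\rm col}[B_1B_2]\quad(\ell=3).$$
Jensen's inequality and Lemma 6 yield
$$\|B_0^{1/2}AB_0^{1/2}\|_{\rm HS}^2\le16^{\ell-1}(4K)^{2\ell-6}\,\mathbb E_{\rm col}\mathcal P,$$
where for $\ell=3$ the path statistic uses $J_0$ at both ends.

On $K\le12$ use the hypothesis. On $K>12$ use $\mathcal P\le TK^5$, (7.2) and $Td^{-3}\le\eta^2$. The mean of the last display is then at most $192^{2\ell}\eta^2$. Substituting in (7.3) gives
$$\mathbb E_\theta\mathcal C_\ell^2\le\eta^2+\tfrac12\ell^2384^{2\ell}\eta^2\le\ell^2384^{2\ell}\eta^2.\qquad∎$$

Since $384\alpha<1$, Lemmas 10 and 11 show that, if this hypothesis holds for all $\theta$, then
$$\operatorname{TV}(P_0,P_{\pi/3})\le C\eta+1/d\tag{7.4}$$
for an absolute constant $C$.

### 7.4 The path estimate

**Proposition 12.** *For every $R$-round protocol and every choice of sets as in Section 7.3,*
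$$\mathbb E_\theta[\mathcal P\mathbf 1_{K\le12}]\le CR^3\,T\delta^{1+1/R}.$$

*Proof.* Condition on $g$. Let $Z_i^{(k)}$ be the value after round $k$, and put
$$L=\delta^{-1/R},\qquad\tau_k=\delta L^k.$$

*Stopping projections.* Set $q_i^{(0)}=I$. For $1\le k<R$, let $p_i^{(k)}$ be the spectral projection of $q_i^{(k-1)}Z_i^{(k)}q_i^{(k-1)}$ onto $(\tau_k,\infty)$, and put $q_i^{(k)}=q_i^{(k-1)}-p_i^{(k)}$. Finally, set $p_i^{(R)}=q_i^{(R-1)}$ and $q_i^{(R)}=0$. Define
$$M_i^{(k)}=q_i^{(k)}Z_i^{(k)}q_i^{(k)},\qquad N_i^{(k)}=p_i^{(k)}Z_i^{(k)}p_i^{(k)}.$$
Then $M_i^{(k)}\preceq\tau_kI$. For $k<R$ we have $\operatorname{rank}p_i^{(k)}\le1/\tau_k$, because $\operatorname{Tr}Z_i^{(k)}\le1$. Moreover,
$$M_i^{(k)}+N_i^{(k)}=q_i^{(k-1)}Z_i^{(k)}q_i^{(k-1)},\tag{7.5}$$
and the right side has conditional mean $M_i^{(k-1)}$ before the visit in round $k$.

Lemma 5 therefore applies to the processes $M_i$, and also to these processes with $M_i^{(k)}$ replaced by $N_i^{(k)}$ as the last value. For each $k$, outside an event of probability at most $2ed\,\delta^{30}\le2ed^{-9}$,
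$$\Big\|\sum_iM_i^{(k-1)}\Big\|\le30R\,\tau_{k-1},\qquad\Big\|\sum_iN_i^{(k)}\Big\|\le30.\tag{7.6}$$
The first bound is deterministic for $k=1$. For $k\ge2$ it uses $\tau_{k-1}/\delta\ge L$.

*Decomposition.* For $i\in J_1$ and $j\in J_2$, telescoping the products $q_i^{(k)}q_j^{(k)}$ gives
$$I=\sum_{k=1}^R\big(p_i^{(k)}q_j^{(k-1)}+q_i^{(k)}p_j^{(k)}\big).\tag{7.7}$$
No commutation is needed. Inserting (7.7) between $Z_i$ and $Z_j$ writes $B_1B_2$ as a sum of $2R$ terms.

A term of the first type is $XY$, where
$$X=\sum_{i\in J_1}Z_ip_i,\qquad Y=\sum_{j\in J_2}q_jZ_j,\qquad p_i=p_i^{(k)},\quad q_j=q_j^{(k-1)}.$$
Put $Q=\sum_{j\in J_2}q_jZ_jq_j$. By (5.1), $YY^\dagger\preceq KQ$, so
$$\|B_0^{1/2}XYB_3^{1/2}\|_{\rm HS}^2\le K^2\operatorname{Tr}(B_0XQX^\dagger).\tag{7.8}$$
We claim that
$$\mathbb E\operatorname{Tr}(B_0XQX^\dagger)\le CR\,|J_1|\,\delta/L+Cd^{-5}.\tag{7.9}$$

*Removing the later rounds.* Expand the trace over the indices $i,i'$ of $X$ and $X^\dagger$. All projections involved are determined after round $k$. The terms with $i\ne i'$ are affine in each register, so (M) applies to them.

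For $i=i'$, use
$$Z_ip_iQp_iZ_i\preceq\operatorname{Tr}(p_iQ)\,Z_i.$$
The resulting upper bound $\operatorname{Tr}(B_0Z_i)\operatorname{Tr}(p_iQ)$ is again affine in each register. Let a bar mean that every final $Z$ is replaced by $Z^{(k)}$. Then
$$\mathbb E\operatorname{Tr}(B_0XQX^\dagger)\le\mathbb E\Big[\operatorname{Tr}(\bar B_0\bar X\bar Q\bar X^\dagger)+\mathbf 1_{k<R}\sum_{i\in J_1}\operatorname{Tr}(\bar B_0\bar Z_i)\operatorname{Tr}(p_i\bar Q)\Big].\tag{7.10}$$
We have restored the nonnegative diagonal terms in the first trace. For $k=R$ the barred and final values coincide, so the second term is unnecessary.

*Round $k$.* Given the earlier rounds, the outcomes in $J_2$ are independent of those in $J_0\cup J_1$. We may therefore replace $\bar Q$ in (7.10) by its conditional mean
$$\Lambda=\sum_{j\in J_2}M_j^{(k-1)}.$$
By (5.1), $\bar X\bar X^\dagger\preceq\|\sum_iN_i^{(k)}\|\,\bar B_1$. With the rank bound, the integrand is now at most
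$$\|\Lambda\|\Big(\Big\|\sum_iN_i^{(k)}\Big\|+\frac1{\tau_k}\Big)\operatorname{Tr}(\bar B_0\bar B_1).$$
We have $\tau_{k-1}\le1/L$ and $\tau_{k-1}/\tau_k=1/L$. On the event (7.6), this expression is thus at most $930R\operatorname{Tr}(\bar B_0\bar B_1)/L$. It is always at most $2d^4$. Finally, (M) gives $\mathbb E\operatorname{Tr}(\bar B_0\bar B_1)\le|J_1|\delta$. This proves (7.9).

*Terms of the second type.* Take adjoints and exchange $(J_0,J_1)$ with $(J_3,J_2)$. Now $\bar Q=\sum_{i\in J_1}M_i^{(k)}$. By (7.5), its conditional mean is at most $\sum_{i\in J_1}M_i^{(k-1)}$. Since (7.10) is monotone in $\bar Q$, the same estimate holds.

Combine the $2R$ terms by Cauchy–Schwarz and use $K\le12$ in (7.8). The error $d^{-5}$ is absorbed because $T\delta/L\ge d^{-2}$. ∎

*Proof of the lower bound in Theorem 2.* Suppose $T\le cR^{-3/2}d^{(R+1)/(2R+1)}$ with $c\le1$. Then $T\le d^{2/3}$. Taking $C\ge1$ in Proposition 12, we have
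$$T\delta^2\le\eta^2:=CR^3T\delta^{1+1/R}\le Cc^2.$$
For a sufficiently small absolute $c$ and large $d$, (7.4) contradicts (7.1). The dimension threshold does not depend on $R$. ∎

### 7.5 Fully adaptive passes

*Proof of Theorem 3.* Only Proposition 12 used simultaneous rounds, and only to replace $\bar Q$ by $\Lambda$. We show that every $R$-pass protocol satisfies
$$\mathbb E_\theta[\mathcal P\mathbf 1_{K\le12}]\le CR^3(\log d)^2\,T\delta^{1+1/(2R)}.\tag{7.11}$$

First suppose that all of $J_2$ precedes all of $J_1$. Cut each pass between the two sets, obtaining $2R$ stages. Repeat the construction of Proposition 12 with these stages in place of rounds and $L=\delta^{-1/(2R)}$.

A copy not visited in a stage $k<2R$ has $p_i^{(k)}=0$, since $M_i^{(k-1)}\preceq\tau_{k-1}I$. Terms of the first type therefore occur only in stages where $J_2$ is not visited. Terms of the second type occur only in stages where $J_1$ is not visited. In both cases $\bar Q=\Lambda$ identically, so (7.9) holds without independence. If $J_1$ precedes $J_2$, take adjoints.

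For general sets, assign each pair $(i,j)\in J_1\times J_2$ to the smallest dyadic interval containing both indices. There are at most $\lceil\log_2T\rceil$ interval lengths and two possible orders of $i,j$. For a fixed length and order, the pairs form a union of products $J_{1,s}\times J_{2,s}$. These lie in disjoint intervals, and in each product one factor precedes the other.

Decompose each product as above, and collect the terms of the same stage and type. For the first type this gives $\sum_sX_sY_s$. Applying (5.1) over all $j\in\bigcup_sJ_{2,s}$ at once yields
$$\Big\|B_0^{1/2}\sum_sX_sY_s\,B_3^{1/2}\Big\|_{\rm HS}^2\le K^2\sum_s\operatorname{Tr}(B_0X_sQ_sX_s^\dagger).$$
Since $\sum_s|J_{1,s}|\le T$, (7.9) bounds the mean of the last sum by $CRT\delta/L$. The second type is symmetric. There are $O(R\log d)$ collected terms, so Cauchy–Schwarz proves (7.11).

If $T\le c\,d^{(2R+1)/(4R+1)}/(R^{3/2}\log d)$, the right side of (7.11) is at most $Cc^2$. For small $c$, (7.4) again contradicts (7.1). ∎
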